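\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\Leap}{\mathrm{Leap}}
\newcommand{\iso}{\mathrm{isoLeap}}
\newcommand{\ord}{\mathrm{ord}}
\newcommand{\supp}{\mathrm{supp}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\tU}{\widetilde U}
\newcommand{\tV}{\widetilde V}

\title{Hidden leaps on Gaussian data:\\
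how much can a rotation increase the leap complexity?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Abbe, Boix-Adser\`a and Misiakiewicz attach two complexity measures to a function of a few Gaussian variables. The \emph{leap} is read off the list of its Hermite monomials. The \emph{isotropic leap}, its maximum over all rotations, is the one that enters lower bounds for learning, and it depends on the values of the coefficients. We determine how far apart the two can be. A polynomial of leap $L$ with at most $m$ monomials of each degree has isotropic leap at most
\[ \max(L+m-1,\;2m), \]
whatever its coefficients, its degree and its number of variables. For a fixed list of monomials, the coefficient vectors with isotropic leap at least $k>L$ form a set of codimension at least
\[ \min(k-L,\;\lceil k/2\rceil). \]
Both bounds are attained, for all $m\ge2$ and all $k>L\ge1$. The case $k=L+1$ shows that the two measures agree for almost all coefficients, which had been stated without proof. Finally, for every square-integrable target, giving each coordinate its own random noise level brings the isotropic leap down to at most $\max(L,2)$.
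\end{abstract}

\tableofcontents

\section{Introduction}

A network that learns a function of a few hidden directions tends to find them in stages, with each direction making the next ones easier to detect. Abbe, Boix-Adser\`a and Misiakiewicz \cite{ABM23} measure the difficulty of the hardest stage. On Gaussian data they do so in two ways.
\begin{description}
\item[In a fixed basis:] The leap only asks which Hermite monomials are present, and a greedy pass over their exponents computes it. It is conjectured in \cite{ABM23} that online SGD in dimension $d$ needs $\widetilde\Theta(d^{\max(\Leap-1,1)})$ steps, unless the coefficients lie in a set of measure zero.
\item[Over all bases:] The isotropic leap is the largest leap of a rotated copy of the target. It gives the Correlational Statistical Query (CSQ) lower bound of \cite{ABM23}, and later theory is built on it and on its relatives \cite{BBP23,DKLPS23,CG24,DLB25}.
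\end{description}
When the second number exceeds the first, we say that the target has a \emph{hidden leap}. Hidden leaps come from coincidences among the coefficients, and \cite[Appendix B.2]{ABM23} states, without proof, that they occur with probability zero. Even granting this, we would not know whether a single coincidence, or a handful of monomials of high degree, can hide an arbitrarily large leap. We therefore ask:
\begin{center}
\emph{How many monomials, and how many equations among their coefficients,\\ does it take to hide a leap of size $k$?}
\end{center}

\paragraph{Setting.} The input is $x\sim\mathsf N(0,I_d)$ and the target is $h(Mx)$, where $M\in\R^{P\times d}$ has orthonormal rows. Both measures depend only on $h$, which we take to be non-constant and square-integrable for $\mathsf N(0,I_P)$. We write
\[
h=\sum_{\alpha\in\mathbb N^P}c_\alpha\He_\alpha,\qquad
\He_\alpha(z)=\prod_{i\in[P]}\He_{\alpha_i}(z_i),\qquad
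\cS=\{\alpha\ne0:\ c_\alpha\neq0\}.
\]

\paragraph{A first example.} The function
\[
h(z)=z_1+z_2+\He_3(z_1)\,z_2+z_1\,\He_3(z_2)
\]
has leap $1$, since its linear terms expose both coordinates. In the variables $u,v=(z_1\pm z_2)/\sqrt2$ it equals $\sqrt2\,u+\frac12\He_4(u)-\frac12\He_4(v)$, which has leap $4$. Only two equalities between coefficients were used, and the leap rose by three. So the natural guess that each unit of leap costs one equation is wrong. We will see that it is wrong by at most a factor of two.

\subsection{The leap and the isotropic leap}

For $T\subseteq[P]$, let $|\alpha_{T^c}|=\sum_{i\notin T}\alpha_i$. Start from $T=\emptyset$, and add $\supp(\alpha)$ to $T$ as long as some $\alpha\in\cS$ satisfies $1\le|\alpha_{T^c}|\le k$. The result $T_k$ is the smallest set for which no such $\alpha$ exists. A coordinate is \emph{active} if it appears in some $\alpha\in\cS$.

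\begin{definition}[\cite{ABM23}]
$\Leap(h)$ is the least $k\ge1$ such that $T_k$ contains every active coordinate, and
\[
\iso(h)=\max_{R\in O(P)}\Leap(h\circ R).
\]
\end{definition}

The original definition asks for an ordering of $\cS$ in which each monomial has degree at most $k$ in the coordinates not seen earlier. The greedy procedure finds such an ordering whenever one exists, so the two formulations agree. Since the leap depends only on $\cS$, we also speak of the leap of $\cS$.

\subsection{Summary of our contributions}

\paragraph{Overview.} We answer both parts of the question exactly. The answers involve neither the degree of the target nor the latent dimension $P$; see Table~\ref{tab}. Section~\ref{sec:examples} gives the constructions and Section~\ref{sec:bounds} the matching bounds.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
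Targets of leap $L$ & Largest isotropic leap & \\ \hline
At most $m\ge2$ monomials per degree, any coefficients & $\max(L+m-1,\,2m)$ & Theorem~\ref{thm:mono}\\ \hline
Generic member of a family of codimension $\gamma$ & $\max(L+\gamma,\,2\gamma)$ & Theorem~\ref{thm:codim}\\ \hline
Generic coefficients & $L$ & Corollary~\ref{cor:generic}\\ \hline
Any $L^2$ target, random noise level per coordinate & $\le\max(L,2)$ & Theorem~\ref{thm:noise}\\ \hline
\end{tabular}
\caption{How large a leap can be hidden. The first three entries are exact.}\label{tab}
\end{table}

\paragraph{Consequences.} Our theorems concern the two complexity measures, and we prove no new guarantee for SGD. They bear on learning in three ways.
\begin{description}
\item[The two Gaussian conjectures are compatible.] It is also conjectured in \cite{ABM23} that the exceptional set disappears if the leap is replaced by the isotropic leap. By Corollary~\ref{cor:generic}, for polynomial targets this version implies the one stated with the leap.
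\item[Every stage is combinatorial.] For almost all coefficients, the part of the target that can be reached by leaps of size at most $k$, in arbitrary directions, is the sum of the monomials supported in $T_k$.
\item[Hidden leaps are fragile.] The exponent $\max(\Leap,2)$ is restored for every target by $P$ random numbers, even if the target has infinitely many coefficients.
\end{description}

\subsection{Related works}

The closest result is due to Abbe, Boix-Adser\`a and Misiakiewicz \cite{ABM22}. They show that leap-$1$ functions on the hypercube are learned from $O(d)$ samples outside a null set of coefficients, and give examples in that set. On the hypercube it is enough to separate the $2^P$ points of the latent cube, which one generic direction does. On Gaussian data the whole latent subspace has to be spanned. The example $z_1+z_2+z_1z_2$, of leap $1$ and isotropic leap $2$, is from \cite{ABM23}.

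Basis-free forms of the leap appear in the study of gradient flow \cite{BBP23}, of large gradient steps \cite{DKLPS23} and of mean-field dynamics \cite{CG24}. Damian, Lee and Bruna \cite{DLB25} define it through a flag of subspaces and extend it to the generative leap. The subspaces $U_k$ of Section~\ref{sec:closed} belong to that flag, and we claim no novelty for this description. Some perturbations are known to make targets easy, such as a generic linear map of the latent variables \cite[Proposition 6]{DLB25}, or a random shift for single-index models and juntas \cite{CMM25}. They do so by creating monomials of low degree, whereas we keep the list of monomials fixed. We know of no earlier proof of generic equality, and of no earlier bound on the gap in terms of sparsity or codimension.

Generic equality at leap one is a question of structural controllability in the sense of Lin \cite{Lin74}. For quadratic targets it amounts to the known fact that the non-zero modes of a generic symmetric network reachable from its inputs are controllable; see \cite{LCPPP18} and also \cite{MBP19}. For polynomial vector fields, hypergraph criteria for reaching the whole space are studied in \cite{Pic23,PMC26}. Our vector field is a gradient, so its entries are tied together, and the subspace it generates may be proper even when no leap is hidden.

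We borrow several ideas. Lemma~\ref{lem:hajos} is Haj\'os' lemma on multiple roots of sparse polynomials \cite{Haj53}, and its multilinear form is the bound of Frankl and Pach \cite{FP83}. The bound $2m$ is proved with an annihilating polynomial, as in Gaussian quadrature and in Delsarte's inequality between the strength and the degree of a design \cite{Del73}. Varying one diagonal entry to prove that a vector is cyclic is familiar from the Anderson model \cite{Sim94}. The first step of Lemma~\ref{lem:hesse} is the classical computation showing that the fibres of a gradient map are linear \cite{HN59}.

\section{Targets with a hidden leap}\label{sec:examples}

It is convenient to replace Hermite monomials by ordinary ones. The \emph{symbol} of $h$ is the entire function
\[
p(z)=\sum_\alpha c_\alpha z^\alpha=\E\big[h(z+G)\big],\qquad G\sim\mathsf N(0,I_P).
\]
The symbol of $h\circ R$ is $p\circ R$ for every $R\in O(P)$. We therefore work with $p$, and write $\Leap(p)$ and $\iso(p)$. For a finite set $\cS$ of non-zero exponents, let $p_c=\sum_{\alpha\in\cS}c_\alpha z^\alpha$ and
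\[
\cZ_k(\cS)=\big\{c\in(\R\setminus\{0\})^{\cS}:\ \iso(p_c)\ge k\big\}.
\]
This set is semialgebraic. Its codimension is $|\cS|-\dim\cZ_k(\cS)$, or $\infty$ if it is empty.

\begin{proposition}[Two constructions]\label{prop:ex}
Let $k>L\ge1$. The symbols
\begin{align*}
p_A&=z_1+z_2+(z_1-z_2)^{k-L}z_3^L,\\
p_B&=z_1+z_2+\big[(z_1+z_2)^k-(z_1-z_2)^k\big]+z_3^L\qquad(\text{omit $z_3^L$ if $L=1$})
\end{align*}
have leap $L$ and isotropic leap $k$. They have respectively $k-L+1$ and $\lceil k/2\rceil$ monomials of degree $k$, and at most two of any other degree. For their lists of monomials, $\cZ_k$ has codimension at most $k-L$ and at most $\lceil k/2\rceil$ respectively.
\end{proposition}

\begin{proof}
The leap is $L$ by inspection. In the basis $((e_1+e_2)/\sqrt2,\,(e_1-e_2)/\sqrt2,\,e_3)$ it is $k$, and no leap exceeds the degree. The bracket in $p_B$ contains exactly the odd powers of $z_2$.

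The three-dimensional family $az_1+bz_2+\lambda(bz_1-az_2)^{k-L}z_3^L$, with $ab\lambda\neq0$, has isotropic leap $k$ and lies in a space of $k-L+3$ coefficients. For $p_B$, the homogeneous components can be rescaled independently. This imposes one equation in degree $1$ and $\lceil k/2\rceil-1$ equations in degree $k$.
\end{proof}

These leaps are obstacles to learning. By \cite[Appendix F.2]{ABM23}, for a polynomial $h$ there are $c,C>0$ such that a CSQ algorithm with $n$ queries of tolerance $\tau$ has squared error at least $c$, with probability at least $1-Cn\tau^{-2}d^{-\iso(h)/2}$ over a uniform $M$. So there is a leap-$1$ function with $m+2$ monomials that requires $n/\tau^2=\Omega(d^m)$.

\begin{remark}[Quadrature and codes]
Let $q=\sum_j a_jz_1^{n-j}z_2^j$, with $n\geq2$ and $a_j\ge0$ not all zero. Expand $q$ around the diagonal. One finds that $\iso(z_1+z_2+q)$ is the index of the first moment, if any, at which the normalized weights $a_j$ differ from $\mathrm{Binomial}(n,1/2)$. Hiding a leap of size $2m$ with $m$ such monomials thus means finding a Gaussian quadrature rule with integer nodes. If $q$ is the weight enumerator of a binary linear code, the index is the dual distance, by the MacWilliams identity. For instance, $\partial_1\partial_2$ of the enumerator of the extended Golay code is proportional to
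\[
q=11z_1^{15}z_2^{7}+42z_1^{11}z_2^{11}+11z_1^{7}z_2^{15},
\]
and these three monomials hide a leap of size $6$.
\end{remark}

\section{Bounds on hidden leaps}\label{sec:bounds}

\subsection{Closed subspaces}\label{sec:closed}

Let $U\subseteq\R^P$ be a subspace and $V=U^\perp$. For an entire function $f$, write $f(u+v)=\sum_{j\ge0}f^{(j)}(u,v)$, where $u\in U$, $v\in V$, and the \emph{component} $f^{(j)}$ is homogeneous of degree $j$ in $v$. The \emph{order} of $p$ along $U$ is
\[
\ord_U(p)=\min\{j\ge1:\ p^{(j)}\neq0\}\in\{1,2,\dots,\infty\}.
\]
It is the size of the next leap for a learner that knows $U$. For the coordinate subspace $\R^T$, it is the least non-zero value of $|\alpha_{T^c}|$ on $\cS$. So $\Leap(p)$ is the largest finite order along a coordinate subspace, and
\begin{equation}\label{eq:iso}
\iso(p)=\max\{\ord_U(p):\ U\subseteq\R^P,\ \ord_U(p)<\infty\}.
\end{equation}

Call $U$ \emph{$k$-closed} if $\ord_U(p)>k$. There is a smallest $k$-closed subspace $U_k(p)$, which consists of the directions that can be reached by leaps of size at most $k$. Let $W(p)=\mathrm{span}\{\nabla p(z):z\in\R^P\}$ be the subspace on which $p$ depends. Then $\iso(p)\le k$ if and only if $U_k(p)=W(p)$. These facts are proved in Lemma~\ref{lem:closed}.

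\subsection{Counting monomials}

\begin{theorem}[Arbitrary coefficients]\label{thm:mono}
Let $h$ be a polynomial of leap $L$ with at most $m$ Hermite monomials of each degree. Then
\[
\iso(h)\le\max(L+m-1,\;2m).
\]
For all $L\ge1$ and $m\ge2$, equality holds for some $h$. If $h$ is also multilinear, of degree $D$, then $\iso(h)\le L+\log_2(mD)$.
\end{theorem}

The logarithm cannot be removed. For $k\ge2$, the function $\sum_{i\le2k}z_i+\prod_{j\le k}(z_{2j-1}-z_{2j})$ has leap $1$, isotropic leap $k$ and $m=2^k$.

The proof, in Appendix~\ref{app:mono}, looks at the operator $E=\sum_ix_iz_i\partial_i$ in two bases. In the original basis it multiplies each monomial by a scalar. In a basis adapted to $U$, it changes the degree in $v$ by at most one. A hidden leap is a gap between the components $p^{(0)}$ and $p^{(k)}$, and each application of $E$ narrows this gap by at most one from each side. This is the source of the factor two.

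\subsection{Counting equations}

\begin{theorem}[Size of the exceptional set]\label{thm:codim}
Let $\cS$ be a finite set of exponents of leap $L$, and let $k>L$. Then
\[
\mathrm{codim}\,\cZ_k(\cS)\ \ge\ \min\big(k-L,\ \lceil k/2\rceil\big).
\]
For all $k>L\ge1$, equality holds for some $\cS$.
\end{theorem}

For $k\ge3$, the powers of $E$ supply directions transverse to $\cZ_k$ (Appendix~\ref{app:codim}). This argument cannot work for $k=2$, because subspaces of order two may survive every perturbation: think of the eigenvectors of a quadratic form. In Appendix~\ref{app:one} we instead show that generically $U_1(p)$ misses no non-zero eigenvalue of the Hessian at a suitable point, and then extend this to all higher derivatives.

\begin{corollary}[Generic coefficients]\label{cor:generic}
Fix a finite $\cS$. For Lebesgue-almost all coefficients, $\iso(h)=\Leap(h)$. Moreover, for every $k\ge1$,
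\begin{equation}\label{eq:plateau}
\E\big[h(z)\,\big|\,\mathsf P_{U_k(p)}z\big]=\sum_{\supp(\alpha)\subseteq T_k}c_\alpha\He_\alpha(z),
\end{equation}
where $\mathsf P_U$ is the orthogonal projection onto $U$.
\end{corollary}

The best squared error on the directions reachable by leaps of size at most $k$ is therefore $\sum_{\supp(\alpha)\not\subseteq T_k}\alpha!\,c_\alpha^2$. Note that $U_k(p)$ itself need not be a coordinate subspace, as $p=c_1z_1+c_2z_2$ shows.

\subsection{Removing the exceptional set with noise}

Corollary~\ref{cor:generic} perturbs every coefficient separately. For the exponent $\max(\Leap,2)$, much less randomness is enough. Write $\odot$ for the entrywise product. For $\rho\in(0,1)^P$, let
\[
h_\rho(z)=\E\big[h\big(\rho\odot z+\sqrt{1-\rho^2}\odot G\big)\big]=\sum_\alpha\rho^\alpha c_\alpha\He_\alpha(z).
\]
This is the regression function when the $i$-th latent coordinate is observed through a Gaussian channel with correlation $\rho_i$. It has the same monomials as $h$, and it tends to $h$ in $L^2$ as $\rho\to\one$.

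\begin{theorem}[Every target]\label{thm:noise}
Let $h$ be any non-constant square-integrable function, of leap $L$. For almost every $\rho\in(0,1)^P$,
\[
L\le\iso(h_\rho)\le\max(L,2).
\]
\end{theorem}

This is in the spirit of the suggestion in \cite[Appendix B.2]{ABM23} to break degeneracies with a random learning rate for each coordinate. The levels have to differ: a common level only rescales the homogeneous components of $p$, which changes no order. The theorem and Corollary~\ref{cor:generic} are proved in Appendix~\ref{app:noise}.

\section{Discussion}

\paragraph{Summary of contributions.} A rotation can increase the leap by an arbitrary amount, but at a definite price. To pass from leap $L$ to isotropic leap $k\ge2L$ takes $\lceil k/2\rceil$ monomials of one degree and $\lceil k/2\rceil$ equations, and the single construction $p_B$ meets both bounds. With no equation imposed, the list of monomials determines the isotropic leap and the part of the target reached at each stage.

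\paragraph{Future work.} When $L=1$, Theorem~\ref{thm:noise} leaves open whether $\iso(h_\rho)$ is $1$ or $2$. The two values give the same conjectured power of $d$. Our proof of equality at leap one varies individual coefficients, so it does not apply there. It would also be interesting to classify the equality cases of Theorem~\ref{thm:mono}, in view of the Golay example, and to find how the training time grows as the coefficients approach $\cZ_k$.

\appendix

\section{Preliminaries}

The \emph{support} of a subspace $U$ is the smallest $T$ with $U\subseteq\R^T$. The vectors of $U$ whose coordinates in $T$ are all non-zero are dense in $U$. We write $p^T=p\circ\mathsf P_{\R^T}$. A function \emph{vanishes to order $s$} at a point if all its partial derivatives of order less than $s$ vanish there. Quotients of vectors are entrywise. Throughout, $L$ is the leap of $p$.

\subsection{Closed subspaces}

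\begin{lemma}\label{lem:closed}
Let $k\ge1$.
\begin{itemize}
\item[(a)] $U$ is $k$-closed if and only if $\nabla^jp(u)\in U^{\otimes j}$ for all $u\in U$ and $1\le j\le k$. There is a smallest such subspace $U_k(p)$. It lies in $W(p)$, with equality if and only if $\iso(p)\le k$. If $U_k(p)\ne W(p)$, the order of $p$ along $U_k(p)$ is finite.
\item[(b)] $U_k(p)$ is spanned by the vectors $\nabla p(u)$ with $u\in U_k(p)$.
\item[(c)] If $U_k(p)\subseteq\R^T$, then $U_k(p)=U_k(p^T)$.
\item[(d)] Let $p_\theta(z)$ be jointly analytic, with $\theta$ in a connected open set. Outside the zero set of a non-zero analytic function, $U_k(p_\theta)$ and $W(p_\theta)$ have their maximal dimensions and have bases analytic in $\theta$. In particular, they are equal for almost every $\theta$ if and only if their maximal dimensions agree.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $U$ is $k$-closed, every derivative of $p$ with between $1$ and $k$ directions in $V$, and the others in $U$, vanishes on $U$. This gives the tensor condition. Conversely, that condition gives $p^{(j)}=0$ for $1\le j\le k$. It is preserved under intersections, so $U_k(p)$ exists. Next, $\ord_U(p)=\infty$ if and only if $\partial_vp\equiv0$ for all $v\in V$, that is, if and only if $U\supseteq W(p)$. In particular $W(p)$ is $k$-closed. By \eqref{eq:iso}, $\iso(p)\le k$ means that every $k$-closed subspace contains $W(p)$.

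(b) Let $U=U_k(p)$ and $U'=\mathrm{span}\,\nabla p(U)=W(p\circ\mathsf P_U)\subseteq U$. For $u\in U$ and $j\le k$, part (a) gives $\nabla^jp(u)=\nabla^j(p\circ\mathsf P_U)(u)\in U'^{\otimes j}$. So $U'$ is $k$-closed, and $U'=U$.

(c) By (a), $\nabla^jp(u)=\nabla^jp^T(u)$ for $u\in U_k(p)$ and $j\le k$. So a subspace of $U_k(p)$ is $k$-closed for $p$ if and only if it is $k$-closed for $p^T$.

(d) Consider the smallest set of maps $\theta\mapsto u(\theta)$ that contains $0$ and is closed under rational linear combinations and under the operations $u\mapsto\nabla^jp_\theta(u)[\,\cdot\,,e_{i_2},\dots,e_{i_j}]$, $1\le j\le k$. These maps are analytic, and their values at $\theta$ lie in $U_k(p_\theta)$. The values are dense in their span, so the span is $k$-closed by (a) and continuity. Hence it equals $U_k(p_\theta)$. Likewise $W(p_\theta)$ is spanned by the maps $\theta\mapsto\nabla p_\theta(z)$. In each family, take a largest minor that does not vanish identically.
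\end{proof}

\begin{lemma}[Missing coordinates]\label{lem:missing}
Suppose that $T$ misses an active coordinate. There is an exponent $\beta$ supported in $T^c$, with $1\le|\beta|\le L$ and depending only on $\cS$ and $T$, such that the coefficient $g(z_T)$ of $z^\beta$ in $p$ is non-zero. For any $U\subseteq\R^T$, the function $g$ vanishes to order $\ord_U(p)-L$ at every point of $U$.
\end{lemma}

\begin{proof}
The order along $\R^T$ is finite, hence at most $L$, and this gives $\beta$. On $\R^T$ we have $\partial^\beta p=\beta!\,g$. Any derivative $\partial^\gamma\partial^\beta p$ involves a direction orthogonal to $U$. By Lemma~\ref{lem:closed}(a), it vanishes on $U$ when $|\gamma|+|\beta|<\ord_U(p)$.
\end{proof}

\subsection{Euler operators}

\begin{lemma}[Haj\'os; Frankl--Pach]\label{lem:hajos}
Let $\mathcal G$ be the span of finitely many monomials. Suppose that a non-zero $g\in\mathcal G$ vanishes to order $s$ at a point $w$ with no zero coordinate. Then $\dim\mathcal G\ge s+1$, and the elements of $\mathcal G$ that vanish to order $s$ at $w$ form a subspace of codimension at least $s$. If $g$ is multilinear, it has at least $2^s$ monomials.
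\end{lemma}

\begin{proof}
If $f\in\mathcal G$ has exact order $n\ge1$ at $w$, then some $z_i\partial_if\in\mathcal G$ has exact order $n-1$. So $\mathcal G$ has elements of each exact order $0,\dots,s$, which gives the first two claims.

For the last claim, write $g=a+z_ib$ with $a,b$ free of $z_i$, and use induction on the number of variables. If one of $a,b$ is zero, the other vanishes to order $s$. Otherwise $b=\partial_ig$ and $a=g-z_ib$ both vanish to order $s-1$.
\end{proof}

Fix $U$ and $V=U^\perp$. For $x\in\R^P$, let $E_x=\sum_ix_iz_i\partial_i$, so that $E_xz^\alpha=\ip{x}{\alpha}z^\alpha$. Define $B_x:U\to V$ by $B_xu=\mathsf P_V(x\odot u)$. Splitting $z=u+v$ and $\nabla=\nabla_u+\nabla_v$ gives
\begin{equation}\label{eq:split}
E_x=E_x^-+E_x^0+E_x^+,\qquad E_x^-f=\ip{B_xu}{\nabla_vf},\qquad E_x^+f=\ip{v}{B_x\nabla_uf}.
\end{equation}
The three terms change the degree in $v$ by $-1$, $0$ and $+1$. If $\ord_U(p)=k<\infty$, we call $x$ \emph{good} when $(E_x^-)^kp^{(k)}\neq0$.

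\begin{lemma}\label{lem:ladder}
Let $U$ have support $[P]$, and let $\ord_U(p)=k<\infty$. Then a good $x$ exists. If $x$ is good and $\varphi$ is a polynomial of degree $r<k/2$ with leading coefficient $\varphi_r\neq0$, then
\[
\big(\varphi(E_x)p\big)^{(k-r)}=\varphi_r\,(E_x^-)^rp^{(k)}\neq0 .
\]
\end{lemma}

\begin{proof}
Choose $u_0\in U$ with no zero coordinate and $v_0\in V$ such that $p^{(k)}(u_0,v_0)\ne0$. Put $x=v_0/u_0$, so that $B_xu_0=v_0$. The operator $E_x^-$ differentiates only in $v$. Hence $(E_x^-)^kp^{(k)}=k!\,p^{(k)}(u,B_xu)$, which is non-zero at $u_0$.

The components of $\varphi(E_x)p^{(0)}$ have degree at most $r<k-r$. Starting from a component $p^{(j)}$ with $j\ge k$, degree $k-r$ is reached only if $j=k$ and $E_x^-$ is applied $r$ times.
\end{proof}

\section{Proof of Theorem \ref{thm:mono}: counting monomials}\label{app:mono}

By \eqref{eq:iso}, we need to bound $k=\ord_U(p)$ for a subspace $U$ of finite order. We may assume $k>L$. Let $T$ be the support of $U$.

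\medskip\noindent\textbf{Case 1: $T$ misses an active coordinate.}
The polynomial $g$ of Lemma~\ref{lem:missing} vanishes to order $k-L$ on $U$. So do its homogeneous parts, because $U$ is a cone. A non-zero homogeneous part has at most $m$ monomials. Lemma~\ref{lem:hajos} in $\R^T$ gives $k-L\le m-1$, and $2^{k-L}\le m$ in the multilinear case.

\medskip\noindent\textbf{Case 2: $T$ contains all active coordinates.}
We work in $\R^T$. Some homogeneous part $q$ of $p$ has $\ord_U(q)=k$. Let $x$ be good for $q$, and let $\varphi(t)=\prod_\alpha(t-\ip{x}{\alpha})$, where $\alpha$ runs over the monomials of $q$. Then $\varphi(E_x)q=0$, so Lemma~\ref{lem:ladder} forces $k\le2\deg\varphi\le2m$.

In the multilinear case, take $v\in V$ with $\partial_vq\ne0$. This multilinear polynomial has at most $mD$ monomials and vanishes to order $k-1$ on $U$. Hence $2^{k-1}\le mD$.

\medskip\noindent\textbf{Sharpness.}
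In Proposition~\ref{prop:ex}, use $p_A$ with $k=L+m-1$ if $L>m$, and $p_B$ with $k=2m$ if $L\le m$. \qed

\section{Proof of Theorem \ref{thm:codim} for \texorpdfstring{$k\ge3$}{k at least 3}: transverse directions}\label{app:codim}

Sharpness follows from Proposition~\ref{prop:ex}, so only the lower bound remains.

\subsection{Deformations that preserve a leap}

In this subsection and the next, we assume that
\begin{equation}\label{eq:standing}
\text{$U$ has support $[P]$,}\qquad U=\mathrm{span}\,\nabla p(U),\qquad 3\le k=\ord_U(p)<\infty .
\end{equation}
Let $\cT$ be the linear space of functions $f$ for which there is a linear map $C:U\to V$ with
\begin{equation}\label{eq:tangent}
f^{(1)}=\ip{v}{C\nabla p(u)},\qquad f^{(j)}=0\quad(2\le j\le k-2),\qquad f^{(k-1)}=-\ip{Cu}{\nabla_vp^{(k)}} .
\end{equation}

\begin{lemma}\label{lem:tangent}
Let $p_t$ and $U_t$ be $C^1$ curves that pass through $p$ and $U$ at $t=0$, with $\ord_{U_t}(p_t)\ge k$. Then $f=\frac{d}{dt}p_t|_{t=0}$ belongs to $\cT$.
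\end{lemma}

\begin{proof}
Choose a $C^1$ curve of rotations with $R_0=I$ and $R_tU=U_t$. Along $U$, the components of $p_t\circ R_t$ of degrees $1,\dots,k-1$ vanish. The same holds for its derivative $f+\ip{\dot R_0z}{\nabla p}$. The diagonal blocks of $\dot R_0$ preserve the degree in $v$, so they contribute nothing in these degrees. Since $\dot R_0$ is skew, its off-diagonal blocks are $C$ and $-C^\top$. They contribute $\ip{Cu}{\nabla_vp}-\ip{v}{C\nabla_up}$. Comparing degrees gives \eqref{eq:tangent}.
\end{proof}

By \eqref{eq:split}, the function $E_xp$ satisfies almost the same equations, with one sign reversed:
\begin{equation}\label{eq:Ep}
(E_xp)^{(1)}=\ip{v}{B_x\nabla p(u)},\quad (E_xp)^{(j)}=0\ \ (2\le j\le k-2),\quad (E_xp)^{(k-1)}=+\ip{B_xu}{\nabla_vp^{(k)}} .
\end{equation}
Put $r_0=\lceil k/2\rceil-1\geq 1$, the largest integer below $k/2$.

\begin{lemma}\label{lem:transverse}
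If $E_xp\in\cT$, then $E_x^-p^{(k)}=0$. If $x$ is good, then $E_xp,\dots,E_x^{r_0}p$ are linearly independent modulo $\cT$.
\end{lemma}

\begin{proof}
Suppose that $E_xp\in\cT$. Since $\nabla p(U)$ spans $U$, degree $1$ in \eqref{eq:tangent} and \eqref{eq:Ep} gives $C=B_x$. Degree $k-1$ then gives $E_x^-p^{(k)}=-E_x^-p^{(k)}$.

Now let $x$ be good, and let $\varphi$ have degree $r\in[1,r_0]$, with $\varphi(0)=0$. If $r=1$, the first claim shows that $\varphi(E_x)p\notin\cT$. If $r\ge2$, then $2\le k-r\le k-2$, and the component of degree $k-r$ is non-zero by Lemma~\ref{lem:ladder}.
\end{proof}

\subsection{One more direction when the leap is small}

\begin{proposition}\label{prop:extra}
Let $p$ be a polynomial satisfying \eqref{eq:standing}, and let $\cM$ be the span of its monomials. The codimension of $\cT\cap\cM$ in $\cM$ is at least $r_0$. If $L\le k/2$, it is at least $r_0+1$.
\end{proposition}

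\begin{proof}
The operators $E_x$ preserve $\cM$, so the first claim is Lemma~\ref{lem:transverse}. Suppose that $L\le k/2$ and that the codimension is exactly $r_0$. Then for any good $x$, every element of $\cM$ can be written as
\begin{equation}\label{eq:decomp}
f+\varphi(E_x)p,\qquad f\in\cT,\quad\varphi(0)=0,\quad\deg\varphi\le r_0 .
\end{equation}

\noindent\textbf{Step 1: $p^{(k)}$ is a power of a linear form in $v$.}
Fix a good $x$ and write $E_{e_j}p$ as in \eqref{eq:decomp}. By \eqref{eq:Ep} it has no component in degrees $2,\dots,k-2$, so Lemma~\ref{lem:ladder} forces $\varphi(t)=s_jt$ for some scalar $s_j$. Thus $E_{e_j-s_jx}\,p\in\cT$. By Lemma~\ref{lem:transverse},
\[
u_j\,\big(\nabla_vp^{(k)}\big)_j=s_j\Psi\quad\text{for all }j\in[P],\qquad\text{where }\Psi=E_x^-p^{(k)}\neq0 .
\]
In particular $s\neq0$. Let $U^\circ$ be the dense open set of $u\in U$ that have no zero coordinate and satisfy $\Psi(u,\cdot)\ne0$. For $u\in U^\circ$, the gradient of $p^{(k)}(u,\cdot)$ is $\Psi(u,\cdot)\,\nu$, where $\nu=\nu(u)=s/u$. Hence $\nu\in V$ and
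\begin{equation}\label{eq:power}
p^{(k)}(u,v)=g(u)\,\ip{\nu}{v}^k,\qquad g(u)\neq0 .
\end{equation}
Let $Y=\supp(s)=\supp(\nu)$. For $i\in Y$ and $r\le k$, the function $(E_{e_i}^-)^rp^{(k)}$ is a non-zero constant times $g(u)\ip{\nu}{v}^{k-r}$. So $e_i$ is good.

\medskip\noindent\textbf{Step 2: A monomial that enters $Y$.}
By \eqref{eq:standing}, all coordinates are active. The order of $p$ along $\R^{Y^c}$ is thus at most $L$, and some $\alpha\in\cS$ has degree $a$ in the variables of $Y$, with $1\le a\le k/2$. Choose $i\in Y$ with $\alpha_i\ge1$. Put $E=E_{e_i}$ and $B=B_{e_i}$, so that $Bu=u_i\mathsf P_Ve_i$. Write $z^\alpha=f+\varphi(E)p$ as in \eqref{eq:decomp}, and let $C$ be a map attached to $f$ by \eqref{eq:tangent}.

For $u\in U^\circ$, the polynomial $t\mapsto(u+t\nu)^\alpha$ has degree exactly $a$. So $(z^\alpha)^{(j)}(u,\nu)$ is non-zero for $j=a$ and zero for $j>a$. If $r=\deg\varphi\ge2$, then Lemma~\ref{lem:ladder} and Step 1 make it non-zero for $j=k-r>k/2\ge a$, which is impossible. Hence
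\[
z^\alpha=f+\sigma Ep\qquad\text{for some }\sigma\in\R .
\]
The right side has no component in degrees $2,\dots,k-2$. As $a\le k/2$, this forces $a=1$. So $z^\alpha=z_iz^\beta$ with $\beta$ supported outside $Y$.

The component of $z^\alpha$ of degree $k-1$ is $k\,g(u)\ip{\nu}{v}^{k-1}\ip{(\sigma B-C)u}{\nu}$. It vanishes at $v=\nu$, because $k-1>a$. Therefore
\begin{equation}\label{eq:CB}
\ip{Cu}{\nu}=\sigma\ip{Bu}{\nu}=\sigma u_i\nu_i ,
\end{equation}
and the component vanishes identically. Whether $k=3$ or $k\ge4$, we conclude that $(z^\alpha)^{(2)}=0$.

\medskip\noindent\textbf{Step 3: $p\circ\mathsf P_U$ is affine in $z_i$.}
The last identity reads $v_i(z^\beta)^{(1)}+u_i(z^\beta)^{(2)}=0$. Replacing $v$ by $v+\nu$ changes only the factor $v_i$. So $(z^\beta)^{(1)}=0$, and then $(z^\beta)^{(2)}=0$. It follows that $\sum_j\beta_j\log(1+tv_j/u_j)=O(t^3)$ for $u\in U^\circ$ and $v\in V$. The term in $t^2$ gives $\sum_j\beta_jv_j^2/u_j^2=0$. Hence $e_j\in U$ for every $j\in\supp(\beta)$.

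In degree $1$, the identity $z^\alpha=f+\sigma Ep$ now says that
\[
(C+\sigma B)\nabla p(u)=u^\beta\,\mathsf P_Ve_i .
\]
Since $\nabla p(U)$ spans $U$, there is a linear form $\ell$ on $U$ with $(C+\sigma B)u=\ell(u)\,\mathsf P_Ve_i$ and $\ell(\nabla p(u))=u^\beta$. Pairing the first equation with $\nu$ and using \eqref{eq:CB} gives $\ell(u)=2\sigma u_i$. Thus $2\sigma\,\partial_ip(u)=u^\beta$ on $U$, and $\sigma\neq0$. Put $\bar p=p\circ\mathsf P_U$. Then $2\sigma\,\partial_i\bar p(z)=(\mathsf P_Uz)^\beta=z^\beta$ on $\R^P$, so that $\partial_i^2\bar p=0$.

\medskip\noindent\textbf{Step 4: Contradiction.}
By Step 3, $E^r\bar p=E\bar p$ for all $r\ge1$. For $r\le r_0$, the components of $E^r(p-\bar p)$ have degree at least $k-r\ge2$. By \eqref{eq:decomp}, the degree-$1$ component of every element of $\cM$ is therefore of the form $\ip{v}{C'\nabla\bar p(u)}$, for some linear map $C'$. Let $y=\mathsf P_Ue_i\neq0$. Since $\partial_y^2\bar p=\partial_i^2\bar p=0$, such a component is affine in $t$ along each line $u+ty$.

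Now consider $z_i^{k-1}\partial_i^{k-1}p\in\cM$. As $\partial_i^{k-1}\bar p=0$, its degree-$1$ component is $(E^-)^{k-1}p^{(k)}$. This is a non-zero polynomial divisible by $u_i^{k-1}=\ip{y}{u}^{k-1}$. So it has degree at least $k-1\ge2$ along some line $u+ty$, a contradiction.
\end{proof}

\subsection{Conclusion}

Let $k\ge3$ and $k>L$. For $c\in\cZ_k(\cS)$, put $U(c)=U_{k-1}(p_c)$. By Lemma~\ref{lem:closed}(a), the order $k'$ of $p_c$ along $U(c)$ is finite and at least $k$. The map $c\mapsto U(c)$ is semialgebraic. By $C^1$ cell decomposition \cite[Chapter 7]{vdD98}, $\cZ_k(\cS)$ is a finite union of semialgebraic $C^1$ manifolds, on each of which $U(c)$ is $C^1$, and its support $T$ and the order $k'$ are constant. Fix one such manifold $\Sigma$.

\medskip\noindent\textbf{Case 1: $T$ misses an active coordinate.}
Take $g$ as in Lemma~\ref{lem:missing}, and freeze all coefficients of $p_c$ except those of $g$. By Lemma~\ref{lem:closed}(c), $U(c)=U_{k-1}(p_c^T)$ on $\Sigma$, so $U(c)$ is frozen too. On $\Sigma$, the non-zero polynomial $g$ vanishes to order $k-L$ at a fixed point of $U(c)$ with no zero coordinate in $T$. By Lemma~\ref{lem:hajos}, this slice of $\Sigma$ has codimension at least $k-L$. The bound holds for every slice, hence for $\Sigma$ \cite[Chapter 4]{vdD98}.

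\medskip\noindent\textbf{Case 2: $T$ contains all active coordinates.}
We work in $\R^T$. By Lemma~\ref{lem:closed}(b), the assumptions \eqref{eq:standing} hold with $k'$ in place of $k$. By Lemma~\ref{lem:tangent}, the tangent space of $\Sigma$ at $c$ lies in $\cT\cap\cM$. We apply Proposition~\ref{prop:extra}. If $L\le k'/2$, the codimension of $\Sigma$ is at least $\lceil k'/2\rceil\ge\lceil k/2\rceil$. If $L>k'/2$, it is at least $\lceil k'/2\rceil-1\ge k'-L\ge k-L$. \qed

\section{Proof of Theorem \ref{thm:codim} for \texorpdfstring{$k=2$}{k=2}: generic staircases}\label{app:one}

Here $L=1$, and we must show that the semialgebraic set $\cZ_2(\cS)$ has measure zero. By Lemma~\ref{lem:closed}(a) and (d), it is enough to prove that
\begin{equation}\label{eq:goal}
\max_{c\in\R^{\cS}}\dim U_1(p_c)\ \ge\ \max_{c\in\R^{\cS}}\dim W(p_c).
\end{equation}

\subsection{From the Hessian to all derivatives}

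A polynomial can have a singular Hessian everywhere and still depend on every direction, as the Perazzo cubic $z_1z_4^2+z_2z_4z_5+z_3z_5^2$ does. The next lemma gives a condition under which null vectors of the Hessian are irrelevant directions.

\begin{lemma}\label{lem:hesse}
Let $p$ be a polynomial. Let $\R^P=U(z)\oplus V(z)$ be a splitting, not necessarily orthogonal, that depends smoothly on $z$ in an open set and satisfies $z\in U(z)$. Suppose that for all such $z$ and all $v\in V(z)$,
\[
\partial_vp=0\ \text{ on }U(z),\qquad\nabla^2p(z)\,v=0 .
\]
Then $\partial_vp\equiv0$ for every $v\in V(z)$.
\end{lemma}

\begin{proof}
We show by induction on $r$ that, for all $z$ in the open set, $\nabla^rp(z)$ vanishes whenever one of its arguments lies in $V(z)$. This holds for $r=1,2$. Assume it for some $r\ge2$.

Let $v(z)$ be a smooth local section of $V(z)$. Differentiating $\nabla^rp(z)[v(z),\dots]=0$ in a direction $y$ gives
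\[
\nabla^{r+1}p(z)[y,v,\dots]=-\nabla^rp(z)[\partial_yv,\dots].
\]
There are $r-1\ge1$ free arguments, and the right side vanishes if one of them lies in $V(z)$. So $\nabla^{r+1}p(z)$ vanishes whenever two arguments lie in $V(z)$. It also vanishes when one argument lies in $V(z)$ and all others lie in $U(z)$, because $\partial_vp=0$ on $U(z)$ and $z\in U(z)$. By multilinearity, the induction step follows. Hence $\partial_vp$ and all its derivatives vanish at $z$.
\end{proof}

\subsection{Proof of the dimension inequality}

Discard the inactive coordinates. Since $L=1$, we can order the others so that, for each $i$, the set $\cS$ contains an exponent $\alpha^i=e_i+\beta^i$ with $\beta^i$ supported in $\{1,\dots,i-1\}$.

\medskip\noindent\textbf{Step 1: A metric adapted to the coefficients.}
For $c$ with positive entries, define
\[
\mu_i=\partial_ip_c(\one)=\sum_{\alpha\in\cS}\alpha_ic_\alpha,\qquad\Lambda=\diag(\mu),\qquad F=\Lambda^{-1}\nabla p_c,\qquad H=\nabla^2p_c(\one),\qquad A=\Lambda^{-1}H .
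\]
The polynomial map $F$ has non-negative coefficients and fixes $\one$. Its Jacobian at $\one$ is $A$, which is self-adjoint for $\ip{x}{y}_\Lambda=x^\top\Lambda y$.

Let $\tU(c)$ be the smallest subspace with $F(\tU)\subseteq\tU$, and let $\tV(c)$ be its $\Lambda$-orthogonal complement. Then
\begin{equation}\label{eq:conj}
\Lambda^{1/2}\tU=U_1\big(p_c\circ\Lambda^{-1/2}\big),\qquad\partial_vp_c(u)=\ip{v}{F(u)}_\Lambda=0\quad(u\in\tU,\ v\in\tV).
\end{equation}
Note that $p_c\circ\Lambda^{-1/2}$ has the same monomials as $p_c$.

\medskip\noindent\textbf{Step 2: Placing $\one$ in $\tU$.}
Let $\Omega$ be the open set of positive $c$ for which $A$ has spectral radius less than $1$. To see that it is non-empty, take $c_{\alpha^i}=\varepsilon^i$ and set all other coefficients to $\varepsilon^{P+1}$. As $\varepsilon\to0$, we have $F_i\to z^{\beta^i}$ coefficientwise, so $A$ tends to a strictly triangular matrix.

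For $c\in\Omega$, consider the iterates $z^{0}=0$ and $z^{t+1}=F(z^t)$, as for the extinction probability of a subcritical branching process. They lie in $\tU\cap[0,1]^P$. On $[0,1]^P$ the Jacobian of $F$ is entrywise between $0$ and $A$, so $0\le\one-z^{t+1}\le A(\one-z^t)$. Hence $z^t\to\one$, and $\one\in\tU$. Differentiating $F$ along $\tU$ at $\one$ gives $A\tU\subseteq\tU$. By self-adjointness, $A\tV\subseteq\tV$.

Put $N=A\tV$. This subspace is invariant under $A$, and $A$ is invertible on it. As in Lemma~\ref{lem:closed}(d), $\tU$ is spanned by vectors that are rational functions of $c$. We can therefore fix a ball $\Omega_0\subseteq\Omega$ on which $\tU$, $\tV$ and $N$ have bases rational in $c$, the support $Y$ of $N$ is constant, and $\dim W(p_c)$ is maximal.

\medskip\noindent\textbf{Step 3: A rank-one variation.}
We claim that $N=0$ on $\Omega_0$. Suppose instead that $Y\ne\emptyset$. Let $A_Y=\Lambda_Y^{-1}H_Y$ be the principal submatrix of $A$ indexed by $Y$. It is self-adjoint on $\R^Y$. It agrees with $A$ on $N$, because $N$ and $AN$ lie in $\R^Y$. So it preserves $N$ and the $\Lambda$-orthogonal complement $N'$ of $N$ in $\R^Y$. Let $\chi,\chi'\in\R(c)[\lambda]$ be the characteristic polynomials of the two restrictions. Then
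\begin{equation}\label{eq:det}
\det(\lambda\Lambda_Y-H_Y)=\det(\Lambda_Y)\,\chi(\lambda)\,\chi'(\lambda).
\end{equation}

Call $i\in Y$ an \emph{entrance} if some $\alpha\in\cS$ has $\alpha_i=1$ and $\alpha_j=0$ for all other $j\in Y$. Fix such $i$ and $\alpha$. The coefficient $c_\alpha$ does not appear in $H_Y$, and it appears in $\Lambda_Y$ only through $\mu_i$. So the polynomial \eqref{eq:det} has degree at most one in $c_\alpha$. By Gauss's lemma, it is a product of two elements of $\R[c,\lambda]$ that are multiples of $\chi$ and $\chi'$ by elements of $\R(c)$. One of these two factors is free of $c_\alpha$. Dividing it by its leading coefficient in $\lambda$ shows that one of $\chi,\chi'$ does not depend on $c_\alpha$.

Let $Q$ be the $\Lambda$-orthogonal projection of $\R^Y$ onto $N$ or onto $N'$, and let a dot denote $\partial/\partial c_\alpha$. We have $\dot A_Y=-\mu_i^{-1}e_ie_i^\top A_Y$. Also $\tr(A_Y^2\dot Q)=0$, since $A_Y$ commutes with $Q$ and $\dot Q=Q\dot Q(I-Q)+(I-Q)\dot QQ$. Therefore
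\begin{equation}\label{eq:HF}
\frac{\partial}{\partial c_\alpha}\tr(A_Y^2Q)=-\frac{2}{\mu_i}\,e_i^\top A_Y^2Qe_i=-\frac2{\mu_i^2}\,\|A_YQe_i\|_\Lambda^2 .
\end{equation}
For the projection onto $N$ this is non-zero, because $i$ is in the support of $N$ and $A_Y$ is invertible on $N$. So $\chi$ depends on $c_\alpha$. Hence $\chi'$ does not, and \eqref{eq:HF} vanishes for the projection onto $N'$. We have shown that
\begin{equation}\label{eq:entrance}
A_Ye_i\in N\setminus\{0\}\qquad\text{for every entrance }i .
\end{equation}

\noindent\textbf{Step 4: The first visit to $Y$.}
Since $z^0=0$ and $z^t\to\one$, there is a first $t\ge1$ for which the restriction $y$ of $z^t$ to $Y$ is non-zero. If $y_i>0$, then $\partial_ip_c(z^{t-1})>0$ although $z^{t-1}$ vanishes on $Y$. So $i$ is an entrance. The entries of $y$ and of $A_Y$ are non-negative, so no cancellation occurs, and \eqref{eq:entrance} gives $A_Yy\in N\setminus\{0\}$.

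On the other hand, $z^t\in\tU$ is $\Lambda$-orthogonal to $N\subseteq\tV\cap\R^Y$. So $y\in N'$, and hence $A_Yy\in N'$. This contradiction proves that $N=0$, that is,
\begin{equation}\label{eq:HV}
\nabla^2p_c(\one)\,\tV(c)=0\qquad\text{for all }c\in\Omega_0 .
\end{equation}

\noindent\textbf{Step 5: Moving the base point.}
Fix $c\in\Omega_0$. For $z$ near $\one$, the vector $c(z)=(c_\alpha z^\alpha)_{\alpha\in\cS}$ lies in $\Omega_0$, and $p_{c(z)}(x)=p_c(z\odot x)$. Put
\[
U(z)=z\odot\tU(c(z)),\qquad V(z)=z\odot\tV(c(z)).
\]
By Step 2, $z\in U(z)$. By \eqref{eq:conj} and \eqref{eq:HV} applied to $c(z)$, the polynomial $p_c$ and this splitting satisfy the hypotheses of Lemma~\ref{lem:hesse}. Taking $z=\one$, we get $\partial_vp_c\equiv0$ for all $v\in\tV(c)$. Thus $\dim\tV(c)\le P-\dim W(p_c)$. By \eqref{eq:conj},
\[
\dim U_1\big(p_c\circ\Lambda^{-1/2}\big)=\dim\tU(c)\ge\dim W(p_c).
\]
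The right side is maximal by the choice of $\Omega_0$. This proves \eqref{eq:goal}. \qed

\section{Proofs of Corollary \ref{cor:generic} and Theorem \ref{thm:noise}}\label{app:noise}

\begin{proof}[Proof of Corollary~\ref{cor:generic}]
We always have $\iso\ge\Leap$, and Theorem~\ref{thm:codim} with $k=L+1$ shows that strict inequality holds only on a null set.

For \eqref{eq:plateau}, fix $k$ and put $T=T_k$ and $U=U_k(p)$. The subspace $\R^T$ is $k$-closed, so $U\subseteq\R^T$, and $U=U_k(p^T)$ by Lemma~\ref{lem:closed}(c). The greedy construction of $T$ uses only monomials supported in $T$. So $p^T$ is constant or has leap at most $k$. By the first part, $U=W(p^T)$ for almost all coefficients. The symbol of $\E[h\mid\mathsf P_Uz]$ is $p\circ\mathsf P_U$, which then equals $p^T\circ\mathsf P_U=p^T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:noise}]
The symbol of $h_\rho$ is $p_\rho(z)=p(\rho\odot z)$. It has leap $L$, which gives the lower bound. Let $n=\max(L,2)$ and $U(\rho)=U_n(p_\rho)$, and suppose that the upper bound fails on a set of positive measure. By Lemma~\ref{lem:closed}(d), there is a ball on which $U(\rho)$ is analytic and differs from $W(p_\rho)$. Shrinking the ball, we may assume that the support $T$ of $U(\rho)$ is constant. By Lemma~\ref{lem:closed}(c), $U(\rho)=U_n(p_\rho^T)$.

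\medskip\noindent\textbf{Step 1: No leap is hidden inside $T$.}
Suppose that the order of $p_\rho^T$ along $U(\rho)$ is finite somewhere in the ball. Choose $\rho$ where it takes its least value $k\ge n+1\ge3$. By Lemma~\ref{lem:closed}(b), the assumptions \eqref{eq:standing} hold for $p_\rho^T$ in $\R^T$. For any $x$, Lemma~\ref{lem:tangent} applies to the curve $t\mapsto(\rho_ie^{tx_i})_i$ and gives $E_xp_\rho^T\in\cT$. For a good $x$, this contradicts Lemma~\ref{lem:transverse}. So the order is infinite throughout the ball, and
\[
U(\rho)=W(p_\rho^T)=\rho\odot W(p^T).
\]

\noindent\textbf{Step 2: No coordinate is missed.}
Since $U(\rho)\ne W(p_\rho)$, we have $p\neq p^T$. So $T$ misses an active coordinate. Let $\beta$ and $g\neq0$ be given by Lemma~\ref{lem:missing} for $p$. The coefficient of $z^\beta$ in $p_\rho$ is $\rho^\beta g(\rho\odot z)$. It vanishes on $U(\rho)$, because $\ord_{U(\rho)}(p_\rho)>L$.

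Choose $w\in W(p^T)$ with support exactly $T$. By Step 1, $g(\rho\odot\rho\odot w)=0$ for every $\rho$ in the ball. These points fill an open subset of $\R^T$, so the entire function $g$ is zero. This is a contradiction.
\end{proof}

\end{document}
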